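# Clustering learned figures by paths — fractal hypotheses beyond the Borel hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract** In the model of Sugiyama, Hirowatari, Tsuiki, and Yamamoto, a learner describes a *figure*, a compact subset of Euclidean space, by a finite set of binary words that generates a *self-similar set*. Such a hypothesis is a computable classifier. We ask whether it also supports *clustering*, where two points belong together if a path inside the figure joins them. We show that every effectively analytic equivalence relation is realized by the path components of one connected component of a three-dimensional hypothesis. All words of the hypothesis have the same length, so the figure is a *fractal cube*, and its Hausdorff dimension can be arbitrarily close to 1. Consequently, there is a fractal cube with a path component that is *not Borel* and whose rational points form a $\Sigma^1_1$-complete set. No learner, computable or not, finds its clusters in the limit. Deciding whether a given component of a fractal cube is path-connected is $\Pi^1_2$-complete, and a component can have exactly $\aleph_1$ path components. None of this happens for fractal squares, or for fractal cubes of Hausdorff dimension at most 1.

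**Keywords** Clustering · Self-similar set · Fractal cube · Path component · Gold's learning model · Analytic equivalence relation

## 1 Introduction

Clustering is often carried out in two stages. One first estimates the region occupied by the data, and then groups the points that can be joined within that region. Density-based clustering (Hartigan 1975) and support vector clustering (Ben-Hur et al 2001) both have this form. The second stage looks harmless, since it needs no further data.

Sugiyama et al (2013) gave a computable model of the first stage. The region is a compact set, called a *figure*. A *hypothesis* is a finite set $H$ of binary words, and it denotes a self-similar set $\kappa(H)$. They showed that every hypothesis has a computable classifier, and that the figures $\kappa(H)$ can be identified in the limit from positive and negative examples. They name clustering among the tasks that their model should support, but do not analyze it. This suggests a question: *once a figure has been learned exactly, how hard is it to find its clusters?*

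If clusters are connected components, a simple procedure finds them in the limit. The situation is less clear if two points are joined only when one can be moved continuously to the other inside the figure. Path components of general compact sets can be very complicated, but the known examples are assembled from infinitely many individually placed pieces. A hypothesis is a finite list of cubes, and the same list is repeated inside each cube. One might therefore expect its path components to be tame.

We prove that they reach the full complexity that their definition allows. This holds even when all the cubes have the same size, so that $\kappa(H)$ is built in the same way as the Menger sponge. Our contributions are the following.

1. We realize finite-state rewriting systems on infinite words inside hypotheses, in such a way that rewriting far from the beginning of a word corresponds to a path of small diameter (Theorem 4.4).
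2. We show that every $\Sigma^1_1$ equivalence relation describes the path components of a component of some three-dimensional hypothesis of Hausdorff dimension less than $1+\varepsilon$ (Theorem 5.6). Both dimensions are optimal for hypotheses whose words have equal length (Lemma 3.4).
3. We obtain a single hypothesis whose path-connectedness relation is a universal analytic equivalence relation. It has a non-Borel path component, and its clusters cannot be learned with any countable nesting of limits (Theorem 6.1 and Corollary 6.2).
4. We show that path-connectedness of a given component is $\Pi^1_2$-complete, and we determine all possible numbers of path components of a component (Theorems 6.3 and 6.4).

Section 2 compares these results with earlier work, and Section 3 formalizes the problem. Section 4 contains the geometric construction and Section 5 the computational one. Section 6 derives the consequences, and Section 7 concludes.

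## 2 Related Work

Hata (1985) proved that a connected self-similar set is locally connected, and hence path-connected. The closest work on disconnected self-similar sets is by Luo et al (2018). They proved that every component of a fractal square is locally connected, and gave a fractal cube for which this fails. They also constructed a self-similar set in $\mathbb R^3$, with unequal ratios, that has a component with two path components. Drozdov and Tetenov (2020) described a fractal cube whose components are non-planar continua indexed by a Cantor set. The fibers of Section 4 form a family of this kind. To our knowledge, no self-similar set with a non-Borel path component was known.

For general compact sets, Kunen and Starbird (1982) constructed a continuum in $\mathbb R^3$ with a non-Borel path component. Becker (1998) realized every analytic equivalence relation by the path components of a compact subset of $\mathbb R^3$. Ajtai and Becker showed that the path-connected compact subsets of $\mathbb R^3$ form a complete $\boldsymbol\Pi^1_2$ set (see Kechris 1995, Theorem 37.11). These constructions impose no self-similarity. We take from Becker the plan of joining two points of a Cantor set exactly when a certain tree has an infinite branch. Our task is to make one finite pattern of cubes carry out this plan without creating other paths.

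Dube (1993) and Jolivet and Kari (2014) proved undecidability results for self-affine and graph-directed self-affine sets. Their reductions use different contraction rates along different axes, and the properties they consider are arithmetical. Problems that are $\Pi^1_2$-complete are known for machines reading infinite words (Finkel 2009). Our Lemma 5.1 is a variant of the standard description of $\Sigma^1_1$ sets by such machines.

We borrow two further ideas. Describing the identifications between addresses by an automaton is standard (Nekrashevych 2005; Bandt and Mesing 2009). Giving different roles to cells through their coordinates modulo a fixed number comes from self-simulating tilings (Durand et al 2012).

## 3 Formalization of Clustering

We use the notation of Sugiyama et al (2013). A word $w$ of length $n$ over $\{0,1\}^d$ denotes a closed dyadic cube $\rho(w)\subseteq[0,1]^d$ of side $2^{-n}$. An infinite word denotes a point, and is called a *name* of that point. A *figure* is a nonempty compact set $K\subseteq[0,1]^d$. An *informant* of $K$ lists all finite words $w$, each with a label telling whether $\rho(w)$ meets $K$.

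A *hypothesis* $H$ is a nonempty finite set of nonempty words. The figure $\kappa(H)$ consists of the points named by infinite concatenations of words from $H$. We write $\mathscr H^k$ for the set of hypotheses whose words all have length $k$.

Put $N=2^k$. A hypothesis in $\mathscr H^k$ is the same thing as a nonempty set of *digits* $D\subseteq\{0,\dots,N-1\}^d$. With
$$\varphi_a(x)=\frac{x+a}{N},\qquad \pi(a_0a_1\dots)=\sum_{j\ge0}a_jN^{-j-1},$$
we have $\kappa(H)=\pi(D^\omega)=\bigcup_{a\in D}\varphi_a(\kappa(H))$ and $\dim_{\mathrm H}\kappa(H)=\log\#D/\log N$. An element of $\pi^{-1}(x)$ is an *address* of $x$. For $d=2$ and $d=3$, these figures are called *fractal squares* and *fractal cubes*.

A *component* is a connected component. We write $x\approx y$ if a path in the figure joins $x$ and $y$.

The symbols $\Sigma^1_1$ and $\Pi^1_2$ denote the effective (lightface) classes, and *analytic* refers to the boldface class. We use their standard closure properties, normal forms, and universal sets (Rogers 1967; Moschovakis 2009). Completeness of a set of finite objects is with respect to computable many-one reductions.

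**Definition 3.1 (Clustering in the limit)** A *clusterer* is a function, not necessarily computable, that returns a guess in $\{0,1\}$ from the first $n$ terms of an informant of $K$ and of names of two points $x,y\in K$. It *learns* a relation on $K$ if, for all informants and names, its guesses converge to 1 when $x$ and $y$ are related, and to 0 otherwise.

**Lemma 3.2 (Learnability of components)** *A single computable clusterer learns the relation of lying in the same component on every figure, with at most one mind change.*

*Proof* Let $K_n$ be the union of the dyadic cubes of side $2^{-n}$ that meet $K$. These sets decrease to $K$. A decreasing intersection of continua is a continuum, so $x$ and $y$ lie in the same component of $K$ if and only if they do so in every $K_n$. For each $n$ this can be decided from finitely much data. The clusterer guesses 1 until a test fails, and 0 afterwards. □

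**Lemma 3.3 (Upper bounds)** *The relation $\approx$ on $\kappa(H)$ is $\Sigma^1_1$, uniformly in $H$. The set of pairs $(H,o)$ such that $o$ is a rational point of $\kappa(H)$ with a path-connected component is $\Pi^1_2$.*

*Proof* The $n$-fold concatenations of words in $H$ give computable finite unions of cubes decreasing to $\kappa(H)$. Hence membership in $\kappa(H)$ is arithmetical. By the preceding argument, so is lying in the same component.

Code a path by a sequence of rational polygonal paths converging uniformly at rate $2^{-n}$. It is an arithmetical condition on the code that the limit lies in $\kappa(H)$ and joins $x$ to $y$. This proves the first claim. The second condition says that $x\approx o$ for all $x$ in the component of $o$, which is $\Pi^1_2$. □

**Lemma 3.4 (Tame hypotheses)** *Let $H\in\mathscr H^k$. If $d\le2$ or $\dim_{\mathrm H}\kappa(H)\le1$, then the path components of $\kappa(H)$ are its components.*

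*Proof* The case $d=1$ is clear. Every component of a fractal square is locally connected (Luo et al 2018, Theorem 2), and locally connected continua are path-connected. If $\dim_{\mathrm H}\kappa(H)\le1$, then $\#D\le N$, so $\kappa(H)$ has finite one-dimensional Hausdorff measure. Every continuum of finite one-dimensional Hausdorff measure is path-connected (Falconer 1985, Chapter 3). □

From now on $d=3$.

## 4 Realization of Rewriting Systems by Hypotheses

We construct a figure containing a path-connected set $F(\alpha)$ for each infinite word $\alpha$. These sets will be joined to one another according to prescribed rewriting rules.

### 4.1 Rewriting Systems

An *automaton* over a finite alphabet $A$ has a finite set $Q$ of states and a set of transitions in $Q\times A\times A\times Q$. For $q\in Q$, let $R_q$ be the set of pairs $(\alpha,\beta)\in A^\omega\times A^\omega$ that have a *run* from $q$. A run is a sequence $q_0=q,q_1,\dots$ such that every $(q_j,\alpha_j,\beta_j,q_{j+1})$ is a transition. There is no acceptance condition, so $R_q$ is compact.

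**Definition 4.1 (Rewriting system)** A *rewriting system* consists of an automaton and a finite set of *rules* $r=(s,t,q)$, where $s\neq t$ are letters and $R_q$ is the graph of a partial function. A *move* by $r$ at *depth* $j$ is a pair
$$us\alpha\to ut\beta,\qquad u\in A^j,\quad(\alpha,\beta)\in R_q .$$

For fixed $j$ and $r$, the moves form a continuous function with compact domain, since its graph is compact.

Fix a rewriting system. Add a new state $0$ whose transitions are $(0,s,s,0)$ for $s\in A$, so that $R_0$ is the identity. After adding states without transitions, we may identify $Q$ with $\mathbb Z/M\mathbb Z=\{0,\dots,M-1\}$, where $M\ge2$ is a power of two.

### 4.2 Construction of the Digit Set

The digit set $D$ is a union of *blocks* $D(s,i)$, one for each $(s,i)\in A\times Q$. The blocks are connected by three kinds of *links*:

1. for each $(s,i)$, a link from $(s,i)$ to $(s,i+1)$;
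2. for each transition $(i,s,t,q)$, a link from $(s,i)$ to $(t,i)$ with *offset* $q$;
3. for each rule $(s,t,q)$ and each $i\in Q$, a link from $(s,i)$ to $(t,i)$ with offset $q$.

Take $N=2^k\ge16$ large enough to make the following choices. Give the blocks distinct multiples $x_{s,i}$ of $M$ in $[3M,N-M]$. Give the links distinct even *heights* in $[2,N-2]$. Note that $M$ divides $N$.

The block $D(s,i)$ contains the *column* $\{(x_{s,i},4)\}\times\{0,\dots,N-1\}$. In addition, each link contributes the lattice points of two polygonal lines, drawn in the plane whose third coordinate is its height. The first line is added to its source block and the second to its target block. Table 1 lists their vertices.

**Table 1** The two lines of a link. Here $x$ and $x'$ are the first coordinates of the source and target columns, and $q$ is the offset.

| Kind | First line | Second line |
|---|---|---|
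| 1 | $(x,4),(x,6),(N-1,6)$ | $(x',4),(x',2),(M,2),(M,6),(0,6)$ |
| 2 | $(x,4),(x,N-1),(2M+q,N-1)$ | $(x',4),(x',2),(M,2),(M,0),(2M+q,0)$ |
| 3 | $(x,4),(x,6),(2M+q,6)$ | $(x',4),(x',2),(M,2),(M,7),(2M+q,7)$ |

Let $\chi(a)\in Q$ be the first coordinate of the digit $a$ modulo $M$, and let $e_1,e_2,e_3$ be the unit vectors. Two digits are *adjacent* if they differ by some $\pm e_\nu$. A *$\nu$-port* is a pair of digits $(a,b)$ with $a=b+(N-1)e_\nu$.

**Lemma 4.2 (Geometry of digits)** *The set $D$ has the following properties.*

1. *No digit has two coordinates in $\{0,N-1\}$.*
2. *The blocks are disjoint, and each is connected under adjacency. If $a$ and $a+e_2$ lie in the same block, then $\chi(a)=0$.*
3. *The only adjacent digits in different blocks are the following pairs, called* gates*. For each rule $(s,t,q)$ and each $i$, there is one pair $a\in D(s,i)$, $a+e_2\in D(t,i)$ with $\chi(a)=q$.*
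4. *The ports are exactly the following. For each $(s,i)$, there is one $1$-port in $D(s,i)\times D(s,i+1)$ and one $3$-port in $D(s,i)\times D(s,i)$. For each transition $(i,s,t,q)$, there is one $2$-port $(a,b)\in D(s,i)\times D(t,i)$ with $\chi(a)=\chi(b)=q$.*

*Proof* Planes of odd height or of height 0 contain only column digits. So adjacency in direction 3 occurs only within columns, and the 3-ports are the pairs of ends of columns. Everything else takes place within one plane, which contains the column digits in row 4 and at most one link. Here a row is a level of the second coordinate.

The two lines of a link meet rows 3, 4, and 5 only at first coordinates $x$, $x'$, and $M$. The first line leaves its column towards row 6, and the second leaves its column towards row 2. Thus neither line meets or is adjacent to the column of another block.

Apart from its starting point, the first line has first coordinate at least $2M$ and lies in rows at least 5. Apart from its starting point, the second line lies in rows at most 3 or has first coordinate at most $M$, with one exception: its last segment in kind 3. That segment is $[M,2M+q]\times\{7\}$. It is adjacent to the segment $[2M+q,x]\times\{6\}$ of the first line only at first coordinate $2M+q$. This proves disjointness and (3).

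Every line starts on the column of its block, so the blocks are connected. A digit with $\chi\ne0$ lies on a segment in direction 1. Such segments occupy consecutive rows only in the case just described, where the blocks differ. This proves (2).

The first coordinate is $0$ or $N-1$ only at the two final points in kind 1, which lie in row 6 and form a 1-port. The second coordinate is $0$ or $N-1$ only on the two final segments in kind 2. Their first coordinates fill $[2M+q,x]$ and $[M,2M+q]$, so they give exactly one 2-port. This proves (1) and (4). □

Let $K=\pi(D^\omega)$.

**Lemma 4.3 (Double addresses)** *Two distinct addresses denote the same point if and only if, in some order, they have the form*
$$u\,a\,a_0a_1\dots\quad\text{and}\quad u\,b\,b_0b_1\dots,\qquad b=a+e_\nu,\quad\text{every }(a_j,b_j)\text{ a $\nu$-port}.\tag{1}$$
*Every point has at most two addresses.*

*Proof* Suppose that $\pi(a_0a_1\dots)-\pi(b_0b_1\dots)$ is a nonzero integer vector. Each nonzero coordinate forces the corresponding coordinate of $a_0$ to be $0$ or $N-1$. By Lemma 4.2(1), the vector is $\pm e_\nu$. If it is $e_\nu$, then
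$$\pi(a_1a_2\dots)-\pi(b_1b_2\dots)=Ne_\nu+b_0-a_0$$
is an integer vector with positive $\nu$th coordinate, so it is again $e_\nu$. Thus $(a_0,b_0)$ is a $\nu$-port, and by induction so is every $(a_j,b_j)$. Applying this after the first difference between two addresses of a point gives (1). The converse follows by summing a geometric series.

Either address in (1) determines the other. Indeed, its digits eventually lie on one face of $\{0,\dots,N-1\}^3$, this face is unique by Lemma 4.2(1), and the digit after $u$ is the last one not on that face. □

### 4.3 Fibers and Junctions

For a family of sets $F(\alpha)$, we write $F(U)=\bigcup_{\alpha\in U}F(\alpha)$. We call $\alpha$ a *label* of $x$ if $x\in F(\alpha)$.

**Theorem 4.4 (Realization)** *Given a rewriting system and a rational $\varepsilon>0$, one can compute $k$ and $H\in\mathscr H^k$ such that $K=\kappa(H)$ has Hausdorff dimension less than $1+\varepsilon$ and contains* fibers *$F(\alpha)$, $\alpha\in A^\omega$, with the following properties.*

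1. *$F(U)$ is compact for every closed $U\subseteq A^\omega$, and $F(A^\omega)$ is a union of components of $K$.*
2. *There are pairwise disjoint compact sets $J(j,r)$, called* junctions*, one for each depth $j$ and rule $r$. A point of $J(j,r)$ has exactly two labels, and they form a move by $r$ at depth $j$. Every other point of $F(A^\omega)$ has exactly one label.*
3. *Every fiber is path-connected.*
4. *There is a computable map $\psi:A^\omega\to K$ with $\psi(\alpha)\in F(\alpha)$, which effectively sends eventually periodic words to rational points. If $\alpha\to\beta$ is a move at depth $j$, then a path in $K$ of diameter at most $\sqrt3N^{-j}$ joins $\psi(\alpha)$ to $\psi(\beta)$.*

*Proof* We use the digit set above. Its size is at most $cN$, where $c$ does not depend on $N$. Taking $k$ large gives the bound on the dimension.

For $a\in D(s,i)$, put $\lambda(a)=s$ and $\iota(a)=i$. The *defect* of an address $a_0a_1\dots$ is the sequence
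$$\bigl(\iota(a_0),\ \iota(a_1)-\chi(a_0),\ \iota(a_2)-\chi(a_1),\ \dots\bigr)\in Q^\omega .$$
The two addresses in (1) have the same defect. To see this, note first that $\iota(a)=\iota(b)$ by Lemma 4.2(3). If $\nu\ne1$, then $\iota$ and $\chi$ agree on all corresponding digits. If $\nu=1$, then
$$\chi(b)=\chi(a)+1,\qquad\iota(b_j)=\iota(a_j)+1,\qquad\chi(b_j)=\chi(a_j)+1,$$
where the last equality holds because $M$ divides $N$. The differences are therefore unchanged. Since $\pi$ is a quotient map, the defect is a continuous function on $K$. Hence it is constant on components.

Call an address *$i$-tuned* if its defect is $(i,0,0,\dots)$. Let $F_i(\alpha)$ be the set of points with an $i$-tuned address $a_0a_1\dots$ such that $\lambda(a_0)\lambda(a_1)\dots=\alpha$. Put $F=F_0$.

*Property 1.* The set $F(U)$ is the image of a compact set of addresses. The set $F(A^\omega)$ is where the defect vanishes, so it is a union of components.

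*Property 2.* Consider two $0$-tuned addresses as in (1). If $\nu\ne2$, they give the same label by Lemma 4.2(3) and (4). Let $\nu=2$. Then every
$$(\iota(a_j),\lambda(a_j),\lambda(b_j),\chi(a_j))$$
is a transition. Because the addresses are tuned, these transitions form a run from $\chi(a)$. If $a$ and $b$ lie in the same block, then $\chi(a)=0$ and the labels again agree. Otherwise $(a,b)$ is a gate, and the labels form a move at depth $|u|$ by the rule $(\lambda(a),\lambda(b),\chi(a))$.

Let $J(j,r)$ consist of the points with $0$-tuned addresses (1) for which $|u|=j$ and $(a,b)$ is a gate of $r$. These sets are compact. They are disjoint because a point has at most two addresses.

*Property 3.* We have
$$F_i(s\alpha)=\bigcup_{a\in D(s,i)}\varphi_a\bigl(F_{\chi(a)}(\alpha)\bigr).\tag{2}$$
We claim that the pieces belonging to adjacent digits $a$ and $b=a+e_\nu$ of the block intersect. Put $a_{-1}=a$, and successively choose $\nu$-ports $(a_j,b_j)$ with $a_j\in D(\alpha_j,\chi(a_{j-1}))$ and $\lambda(b_j)=\alpha_j$. For $\nu\ne2$, every block has such a port. For $\nu=2$, we have $\chi(a)=0$, and we use the transitions $(0,\alpha_j,\alpha_j,0)$. The addresses $aa_0a_1\dots$ and $bb_0b_1\dots$ denote the same point. The first is $i$-tuned, and hence so is the second. This proves the claim.

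Now we follow the argument of Hata (1985). Since the block is connected, any two points of $F_i(s\alpha)$ are the ends of a finite sequence in which consecutive points share a piece of (2). Each piece is a scaled set of the same kind, so every step can be refined in the same way, indefinitely. Parametrize the polygon $\gamma_n$ through the $n$th sequence so that old vertices keep their times. Then $\|\gamma_{n+1}-\gamma_n\|_\infty\le\sqrt3N^{-n}$, and $\gamma_n$ stays within $\sqrt3N^{-n}$ of the compact set $F_i(s\alpha)$. The limit is the required path.

*Property 4.* Put $h(s)=(x_{s,0},4,1)$ and $\psi(\alpha)=\pi(h(\alpha_0)h(\alpha_1)\dots)$. This address is $0$-tuned, and it is eventually periodic when $\alpha$ is.

Consider a move $us\alpha\to ut\beta$ by the rule $(s,t,q)$. Take the gate of this rule with $i=0$, followed by the 2-ports of a run from $q$ on $(\alpha,\beta)$. By Lemma 4.3, this gives a point of $F(s\alpha)\cap F(t\beta)$. By Property 3, a path joins $\psi(s\alpha)$ to $\psi(t\beta)$. Its image under $\varphi_{h(u_0)}\circ\dots\circ\varphi_{h(u_{j-1})}$, where $j=|u|$, has the required ends and diameter. □

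A path may meet infinitely many junctions, so we need to control how labels vary along it. We say that a move *occurs in* a set $Y$ if its two words are the labels of a point of $Y$.

**Lemma 4.5 (Labels of connected sets)** *Let $Y\subseteq F(A^\omega)$ be nonempty and connected, and let $L$ be the set of labels of its points.*

1. *Let $g$ be a continuous map from a closed set $U\supseteq L$ to a finite set or to a space of infinite words over a finite alphabet. If every move occurring in $Y$ preserves $g$, then $g$ is constant on $L$.*
2. *If $Y$ meets no junction, then $L$ is a singleton. If $Y$ meets only the junction $J(j,r)$, then there is a word $\beta$ such that every label in $L$ equals $\beta$ or moves to $\beta$ by $r$ at depth $j$.*

*Proof* (1) Clopen sets separate the points of the target, so we may assume that $g$ takes values in $\{0,1\}$. The compact sets $F(g^{-1}(0))$ and $F(g^{-1}(1))$ cover $Y$ and have no common point in $Y$. Hence one of them misses $Y$.

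(2) For the first statement, apply (1) to the identity. For the second, let $r=(s,t,q)$, and let $f$ be the function given by the moves by $r$ at depth $j$. Let $U_0$ be its domain, and let $U_1=\{\alpha\mid\alpha_j\ne s\}$. These are disjoint closed sets, and $f(U_0)\subseteq U_1$.

If some $\alpha\in L$ lies outside $U_0\cup U_1$, apply (1) to the indicator functions of small cylinders around $\alpha$. This gives $L=\{\alpha\}$. Otherwise, apply (1) to the map that equals $f$ on $U_0$ and the identity on $U_1$. □

## 5 Universality of Path Clusters

We now choose the rewriting system. A machine will travel along its input word, and its computation will give a convergent path exactly when it reads the whole word.

### 5.1 Preliminaries for Stack Machines

Let $\Theta=\{0,1\}^2$. We identify $\theta\in\Theta^\omega$ with a pair $\langle\xi,\zeta\rangle$ of binary sequences.

A *stack machine* has a finite set $P$ of control states and $\ell$ stacks, each holding an infinite binary sequence. Every control state carries exactly one instruction of one of three types:

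- push a given bit on a given stack, and go to a given state;
- pop the first bit of a given stack, and go to a state depending on that bit;
- read the next input letter, and go to a state depending on that letter.

By keeping a parity bit in the control, we may assume that the state changes at every step.

A *configuration* $z=(\theta,m,c,\eta)$ consists of the input $\theta$, the *position* $m\in\mathbb N$ of the next letter to be read, a state $c\in P$, and the stack contents $\eta\in B^\omega$, where $B=\{0,1\}^\ell$. It has a unique successor $z^+$. Let $\mu(z)\in\mathbb N\cup\{\infty\}$ be the supremum of the positions of $z,z^+,z^{++},\dots$. Positions never decrease, so $\mu(z)=\mu(z^+)$.

All configurations will be present in the figure, including those with meaningless stack contents. The machine must therefore be sound from every configuration.

**Lemma 5.1 (Soundness from every configuration)** *Let $S\subseteq\Theta^\omega$ be a $\Sigma^1_1$ set such that adding or deleting a finite prefix does not affect membership in $S$. From an index of $S$ one can compute a stack machine for which $\theta\in S$ holds if and only if $\mu(z)=\infty$ for some configuration $z$ with input $\theta$.*

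*Proof* By the normal form theorem, there is a decidable prefix-closed set $T\subseteq(\Theta\times\mathbb N)^*$ with the following property: $\theta\in S$ if and only if, for some $b_0,b_1,\ldots\in\mathbb N$, all prefixes of $(\theta_0,b_0)(\theta_1,b_1)\dots$ lie in $T$. Fix a computable bijective coding of $(\Theta\times\mathbb N)^*$ by $\mathbb N$. Let $f(n,\tau,b)$ be the code of the sequence obtained by appending $(\tau,b)$ to the sequence with code $n$, provided that the result lies in $T$. Otherwise $f(n,\tau,b)$ is undefined.

A stack beginning with $1^n0$ serves as a counter with value $n$. Counter programs compute all partial recursive functions (Minsky 1967). The machine repeats the following round.

1. Read a letter $\tau$. No other step reads the input.
2. Push $0$ on every stack except stacks 1 and 2.
3. Pop stack 1 up to and including its first $0$, counting the number $n$ of ones on stack 3. Do the same with stacks 2 and 4, obtaining a number $b$.
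4. Compute $f(n,\tau,b)$, using the stacks other than 1 and 2 as counters. Run forever if the value is undefined.
5. Push $0$ and then $f(n,\tau,b)$ ones on stack 1.

Suppose that $\theta\in S$, with witnesses $b_0,b_1,\dots$. Start at step 1 and position 0, with the code of the empty sequence on stack 1 and $1^{b_0}01^{b_1}0\dots$ on stack 2. Every round terminates, so $\mu=\infty$.

Conversely, suppose that $\mu(z)=\infty$. The computation reaches step 1 at some position $m$, and then completes infinitely many rounds. Let $w$ be the sequence coded by $n$ in the first of these rounds. For suitable numbers $b_j$, all prefixes of $w(\theta_m,b_0)(\theta_{m+1},b_1)\dots$ lie in $T$. Hence $u\theta_m\theta_{m+1}\ldots\in S$ for some finite word $u$, and so $\theta\in S$. □

### 5.2 The Rewriting System of an Equivalence Relation

Let $E$ be a $\Sigma^1_1$ equivalence relation on the Cantor space $\mathcal P(\mathbb N)$. For $\xi\in\{0,1\}^\omega$, put
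$$\delta(\xi)=\{n\in\mathbb N\mid 01^{n+1}0\text{ occurs infinitely often in }\xi\},$$
and let
$$S=\{\langle\xi,\zeta\rangle\mid\delta(\xi)\mathrel E\delta(\zeta)\}.$$
The map $\delta$ is arithmetical and ignores finite prefixes. Thus $S$ is a $\Sigma^1_1$ equivalence relation whose classes are dense, and Lemma 5.1 applies to it. Fix the resulting machine.

We identify a configuration $(\theta,m,c,\eta)$ with the word
$$\theta_0\dots\theta_{m-1}\,(\theta_m,c)\,(\theta_{m+1},\eta_0)\,(\theta_{m+2},\eta_1)\dots$$
over $A_1=\Theta\sqcup(\Theta\times P)\sqcup(\Theta\times B)$. Let $Z$ consist of these words and of all $\theta\in\Theta^\omega$. We regard the word $\theta$ as having input $\theta$ and position $\infty$. The set $Z$ is closed, and the input and the position are continuous functions on it.

We use three further alphabets. Let $A_2$ be a copy of $A_1$, and let $\bar z$ be the copy of $z\in Z$. Let $A_3=\Theta\times\{\circ,\bullet\}$. For $m\in\mathbb N\cup\{\infty\}$, let $\theta^{(m)}\in A_3^\omega$ be $\theta$ with the mark $\bullet$ at position $m$ and $\circ$ elsewhere. Let $A_4=\{0,1\}$. The alphabet $A$ is the disjoint union of $A_1,\dots,A_4$ and four *markers* $\triangleright_1,\dots,\triangleright_4$.

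The *machine rules* are $z\to z^+$ for the configurations $z$ at position 0. We split this relation into finitely many rules according to the first letters of its two sides, which always differ.

There are also five *marker rules*. In them, $z\in Z$ has input $\theta=\langle\xi,\zeta\rangle$ and position $m\le\infty$, and $\infty+1=\infty$.
$$\begin{aligned}
&\text{(R1)}\quad \triangleright_1z\to\triangleright_2\bar z, \\
&\text{(R2)}\quad \triangleright_2\bar z\to\triangleright_3\theta^{(m)}, &&\text{(R3)}\quad \triangleright_2\bar z\to\triangleright_3\theta^{(m+1)},\\
&\text{(R4)}\quad \triangleright_3\theta^{(0)}\to\triangleright_4\xi, &&\text{(R5)}\quad \triangleright_3\theta^{(\infty)}\to\triangleright_4\zeta .
\end{aligned}$$

Each rule is a partial function. Each is given by an automaton, which only has to check the format of its words and to copy, erase, or shift tracks by one place. Hence we have a rewriting system. Let $K$, $F$, and $\psi$ be given by Theorem 4.4.

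Rules (R2) and (R3) connect all finite positions, but they do so at depth 0. Alternating between them forever therefore does not give a convergent path. Rule (R1) keeps the running machine apart from these two rules, which erase its memory.

Put
$$\Omega=\triangleright_1Z\ \cup\ \triangleright_2\bar Z\ \cup\ \triangleright_3\{\theta^{(m)}\mid\theta\in\Theta^\omega,\ m\le\infty\}\ \cup\ \triangleright_4\{0,1\}^\omega,\qquad C=F(\Omega).$$
The set $\Omega$ is closed.

**Lemma 5.2 (Isolation)** *A move with one word in $\Omega$ is either a marker move at depth $0$, or a move $\triangleright_1z\to\triangleright_1z^+$ at depth $m+1$, where $m$ is the position of $z$. The set $C$ is a union of components of $K$, and all labels of its points lie in $\Omega$.*

*Proof* Consider a move at depth $j$ with common prefix $u\in A^j$. Assume only that the first $j+1$ letters of one of its words form a prefix of a word in $\Omega$. For a marker rule, the last of these letters is a marker, so $u$ is empty. For a machine rule, that letter lies in the part $\Theta\sqcup(\Theta\times P)$ of $A_1$, so $u\in\triangleright_1\Theta^*$. In both cases the move has the stated form, and both its words lie in $\Omega$.

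Let $\Omega_n$ be the clopen set of words whose first $n$ letters form a prefix of a word in $\Omega$. By the preceding paragraph, moves at depth less than $n$ preserve the indicator function of $\Omega_n$. Deeper moves preserve it trivially. A component of $K$ that meets $C$ lies in $F(A^\omega)$. By Lemma 4.5(1), all its labels lie in $\bigcap_n\Omega_n=\Omega$. □

Define the *value* $v:\Omega\to\{0,1\}^\omega$ as follows. Put $v(\triangleright_4\xi)=\xi$. Every other word of $\Omega$ has an input $\langle\xi,\zeta\rangle$ and a position $m$. Its value is $\xi$ if $m<\infty$, and $\zeta$ if $m=\infty$.

Every move in $\Omega$ preserves the value, so $v$ induces a map on $C$, also denoted by $v$. This map is Borel. Indeed, the preimage in $\Omega$ of a clopen set is a countable union of closed sets, so its preimage in $C$ is a countable union of compact sets.

### 5.3 Determination of the Path Components

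**Lemma 5.3 (Representatives)** *Every $x\in C$ satisfies $x\approx\psi(\triangleright_4v(x))$.*

*Proof* By Theorem 4.4(3) and (4), it suffices to connect each $\alpha\in\Omega$ to $\triangleright_4v(\alpha)$ by finitely many moves, taken in either direction. If $\alpha$ has marker $\triangleright_1$ or $\triangleright_2$, then (R1) and (R2) lead to a word $\triangleright_3\theta^{(m)}$. From such a word, apply (R5) if $m=\infty$ and (R4) if $m=0$. If $0<m<\infty$, choose a configuration $z$ with input $\theta$ and position $m-1$. Then
$$\triangleright_3\theta^{(m)}\leftarrow\triangleright_2\bar z\to\triangleright_3\theta^{(m-1)},$$
and we conclude by induction on $m$. □

**Lemma 5.4 (Existence of paths)** *If $x,y\in C$ and $\langle v(x),v(y)\rangle\in S$, then $x\approx y$.*

*Proof* Let $\theta=\langle v(x),v(y)\rangle$. By Lemma 5.1, there is a computation $z_0,z_1,\dots$ with input $\theta$ whose positions tend to infinity. By Theorem 4.4(4), consecutive points $\psi(\triangleright_1z_n)$ are joined by paths whose diameters tend to zero. These points converge to $\psi(\triangleright_1\theta)$. Concatenating the paths gives $\psi(\triangleright_1z_0)\approx\psi(\triangleright_1\theta)$. The two ends have values $v(x)$ and $v(y)$, so Lemma 5.3 finishes the proof. □

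**Lemma 5.5 (Absence of other paths)** *If $x,y\in C$ and $x\approx y$, then $\langle v(x),v(y)\rangle\in S$.*

*Proof* Let $\gamma:[0,1]\to K$ join $x$ to $y$. By Lemma 5.2, it lies in $C$. The five junctions of the marker rules at depth 0 are disjoint and compact. Hence every time has a neighborhood $I$ in $[0,1]$, a closed interval, such that $\gamma(I)$ meets at most one of them. It suffices to show that all values on $\gamma(I)$ are $S$-equivalent.

Suppose first that no label of $\gamma(I)$ has marker $\triangleright_1$. By Lemma 5.2, $\gamma(I)$ then meets at most one junction of any kind. By Lemma 4.5(2), its value is constant.

Now suppose that some label has marker $\triangleright_1$. We apply Lemma 4.5(1) to indicator functions of sets of markers. If $\gamma(I)$ misses the junction of (R1), all its labels have marker $\triangleright_1$. If it meets that junction, it misses the other four, so all its labels have marker $\triangleright_1$ or $\triangleright_2$. In both cases the labels lie in $\Omega'=\triangleright_1Z\cup\triangleright_2\bar Z$, and only (R1) and machine moves occur.

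These moves preserve the input. By Lemma 4.5(1), all labels of $\gamma(I)$ have the same input $\theta=\langle\xi,\zeta\rangle$. The moves also preserve finiteness of the position. If the positions on $\gamma(I)$ are all finite or all infinite, then the value is constant. It remains to prove that $\theta\in S$ when both kinds appear.

The set of times in $I$ with infinite position is closed, by Theorem 4.4(1). Hence there is a nonempty open interval $I'\subseteq I$ on which all positions are finite, with an endpoint $t_*$ at which the position is infinite. For a label $\triangleright_1z$ or $\triangleright_2\bar z$ of finite position, consider the quantity $\mu(z)$. It is preserved by (R1) and by machine moves, so it defines a function $\mu$ on $I'$.

We claim that this function is locally constant. Let $t\in I'$, and choose $n$ larger than the positions of the labels of $\gamma(t)$. The words of $\Omega'$ with position at least $n$ form a closed set. The union of their fibers is therefore compact, and it misses $\gamma(t)$. So near $t$ all positions are less than $n$, and $\gamma$ meets only junctions of depth at most $n$. There are finitely many such junctions, and they are disjoint and compact. On a smaller interval around $t$, the path meets at most one of them. Lemma 4.5(2) now proves the claim.

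Thus $\mu$ is constant on $I'$. Suppose that its value is finite. Then $\gamma(I')$ lies in the compact union of the fibers of the words in $\Omega'$ with position at most $\mu$. The same holds for $\gamma(t_*)$, which is a contradiction. Hence $\mu=\infty$, and Lemma 5.1 gives $\theta\in S$. □

**Theorem 5.6 (Universality)** *Let $E$ be a $\Sigma^1_1$ equivalence relation on $\mathcal P(\mathbb N)$, and let $\varepsilon>0$ be rational. From $\varepsilon$ and an index of $E$, one can compute a three-dimensional hypothesis $H\in\mathscr H^k$ with $\dim_{\mathrm H}\kappa(H)<1+\varepsilon$, and a rational point $o\in\kappa(H)$, such that the component $C$ of $o$ has a Borel map $\Lambda:C\to\mathcal P(\mathbb N)$ with the following properties.*

1. *For all $x,y\in C$, we have $x\approx y$ if and only if $\Lambda(x)\mathrel E\Lambda(y)$.*
2. *$\Lambda$ has a computable, and hence continuous, right inverse.*
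3. *$\Lambda(o)=\emptyset$, and from a finite set $V\subseteq\mathbb N$ one can compute a rational point $x\in C$ with $\Lambda(x)=V$.*

*In particular, the path components of $C$ correspond bijectively to the classes of $E$.*

*Proof* Take $C=F(\Omega)$, $\Lambda=\delta\circ v$, and $o=\psi(\triangleright_40^\omega)$. Lemmas 5.4 and 5.5 give (1).

For a finite set $V$, let $w_V$ be the word $0$ followed by the words $1^{n+1}0$ for $n\in V$ in increasing order. For any $V\subseteq\mathbb N$, let $\xi_V$ be the concatenation of the words $w_{V\cap[0,j]}$ for $j=0,1,\dots$. Then $\delta(\xi_V)=V$, so the map $V\mapsto\psi(\triangleright_4\xi_V)$ gives (2). For finite $V$, the point $\psi(\triangleright_4w_V^\omega)$ gives (3).

It remains to show that $C$ is a single component. The $S$-class of $0^\omega$ is dense. By Lemma 5.4, the closure of the path component of $o$ therefore contains every point $\psi(\triangleright_4\xi)$. By Lemma 5.3, every point of $C$ is joined to one of these. So $C$ is connected, and by Lemma 5.2 it is a component. □

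## 6 Complexity and Learnability of Clusters

We now apply Theorem 5.6 to standard equivalence relations. All the hypotheses constructed below belong to some $\mathscr H^k$ with $d=3$, and their Hausdorff dimension can be taken arbitrarily close to 1. Appending zero coordinates gives the same results for every $d\ge3$.

**Theorem 6.1** *There are a hypothesis $H_*$ and a rational point $o\in\kappa(H_*)$ such that:*

1. *every analytic equivalence relation on the Cantor space is continuously reducible to the relation $\approx$ on $\kappa(H_*)$;*
2. *the path component of $o$ is complete analytic, and hence not Borel;*
3. *the set of rational points in that path component is $\Sigma^1_1$-complete.*

*Proof* Let $U\subseteq\mathcal P(\mathbb N)^3$ be a $\Sigma^1_1$ set whose sections $U_W$ include all analytic subsets of $\mathcal P(\mathbb N)^2$. Declare $(W,V)$ and $(W',V')$ equivalent if $W=W'$ and $V,V'$ are related in the equivalence relation generated by $U_W$. This defines a $\Sigma^1_1$ equivalence relation $E_U$. Every analytic equivalence relation reduces to it by a map $V\mapsto(W,V)$.

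Let $\mathcal A\subseteq\mathcal P(\mathbb N)$ be a $\Sigma^1_1$ set that is complete analytic, and let $G\subseteq\mathbb N$ be $\Sigma^1_1$-complete. Define $E$ as follows. On the sets containing $0$, it is a computable copy of $E_U$. One further class consists of
$$\emptyset,\qquad\{n+2\}\ \ (n\in G),\qquad\{1\}\cup(V+2)\ \ (V\in\mathcal A).$$
All remaining classes are singletons. Apply Theorem 5.6 to $E$. The right inverse of $\Lambda$ gives the reductions required in (1) and (2). The rational points with $\Lambda(x)=\{n+2\}$ give the reduction required in (3). The upper bounds come from Lemma 3.3. □

**Corollary 6.2** *No clusterer, computable or not, learns $\approx$ on $\kappa(H_*)$, even if one of the two points is always $o$. This remains true if the single limit in Definition 3.1 is replaced by any countable nesting of limits.*

*Proof* Fix an informant and a name of $o$. Each guess is a continuous function of the name of the other point. Iterated pointwise limits of sequences of continuous functions are Borel. A successful clusterer would therefore split the names of points of $\kappa(H_*)$ into two Borel sets, whose images are the path component of $o$ and its complement in $\kappa(H_*)$. Both images would be analytic. By Souslin's theorem they would be Borel, contrary to Theorem 6.1(2). □

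The clusterer in this corollary may depend on $H_*$. The obstacle is thus present even after the figure has been identified. One might instead try to recognize when the procedure of Lemma 3.2 gives the correct path cluster of a point. That problem lies one level higher.

**Theorem 6.3** *The following problem is $\Pi^1_2$-complete: given a three-dimensional hypothesis $H\in\bigcup_k\mathscr H^k$ and a rational point $o\in\kappa(H)$, decide whether the component of $o$ is path-connected.*

*Proof* The upper bound is Lemma 3.3. Every $\Pi^1_2$ set of natural numbers has the form $\{n\mid\mathcal A_n=\mathcal P(\mathbb N)\}$, where the sets $\mathcal A_n$ are uniformly $\Sigma^1_1$. Let $V\mathrel{E_n}W$ mean that $V=W$ or that both belong to $\mathcal A_n$. This relation has a single class if and only if $\mathcal A_n=\mathcal P(\mathbb N)$. Theorem 5.6 gives the reduction. □

**Theorem 6.4** *The possible numbers of path components of a component of a fractal cube are exactly $1,2,3,\dots$, $\aleph_0$, $\aleph_1$, and $2^{\aleph_0}$.*

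*Proof* An analytic equivalence relation on a Polish space has either at most $\aleph_1$ classes or exactly $2^{\aleph_0}$ classes (Burgess 1978). So no other number is possible.

By Theorem 5.6, it suffices to realize each listed number by a $\Sigma^1_1$ equivalence relation. Only $\aleph_1$ needs comment. Regard subsets of $\mathbb N$ as codes of binary relations on $\mathbb N$. Declare two codes equivalent if their relations are isomorphic or if neither is a well-order. This equivalence relation is $\Sigma^1_1$. It has one class for each countably infinite ordinal, and one further class. □

Theorem 6.4 does not assume the continuum hypothesis.

## 7 Conclusion

We have determined how complicated the path clusters of a self-similar hypothesis can be. Classification by a hypothesis is computable, and its connected components can be learned with one mind change. Its path components, however, can realize any $\Sigma^1_1$ equivalence relation, and the two decision problems we considered attain their general upper bounds $\Sigma^1_1$ and $\Pi^1_2$. For hypotheses whose words have equal length, this behavior begins in ambient dimension three and occurs at Hausdorff dimensions arbitrarily close to 1.

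Two questions remain open here. Theorem 6.3 concerns one specified component, and we have not determined the complexity of deciding whether *all* components are path-connected. Also, Lemma 3.4 does not cover planar hypotheses whose words have different lengths.

## References

Bandt C, Mesing M (2009) Self-affine fractals of finite type. Banach Center Publications 84:131–148

Becker H (1998) The number of path-components of a compact subset of $\mathbb R^n$. In: Logic Colloquium '95, Springer, Lecture Notes in Logic, vol 11, pp 1–16

Ben-Hur A, Horn D, Siegelmann HT, Vapnik V (2001) Support vector clustering. Journal of Machine Learning Research 2:125–137

Burgess JP (1978) Equivalences generated by families of Borel sets. Proceedings of the American Mathematical Society 69:323–326

Drozdov D, Tetenov A (2020) On the connected components of fractal cubes. arXiv:2002.02920

Dube S (1993) Undecidable problems in fractal geometry. Complex Systems 7(6):423–444

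Durand B, Romashchenko A, Shen A (2012) Fixed-point tile sets and their applications. Journal of Computer and System Sciences 78(3):731–764

Falconer KJ (1985) The Geometry of Fractal Sets. Cambridge University Press

Finkel O (2009) Highly undecidable problems for infinite computations. RAIRO Theoretical Informatics and Applications 43(2):339–364

Hartigan JA (1975) Clustering Algorithms. Wiley

Hata M (1985) On the structure of self-similar sets. Japan Journal of Applied Mathematics 2:381–414

Jolivet T, Kari J (2014) Undecidable properties of self-affine sets and multi-tape automata. arXiv:1401.0705

Kechris AS (1995) Classical Descriptive Set Theory. Springer

Kunen K, Starbird M (1982) Arc components in metric continua. Topology and its Applications 14:167–170

Luo J, Rao H, Xiong Y (2018) Every component of a fractal square is a Peano continuum. arXiv:1803.09101

Minsky ML (1967) Computation: Finite and Infinite Machines. Prentice-Hall

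Moschovakis YN (2009) Descriptive Set Theory, 2nd edn. American Mathematical Society

Nekrashevych V (2005) Self-Similar Groups. American Mathematical Society

Rogers H (1967) Theory of Recursive Functions and Effective Computability. McGraw-Hill

Sugiyama M, Hirowatari E, Tsuiki H, Yamamoto A (2013) Learning figures with the Hausdorff metric by fractals — towards computable binary classification. Machine Learning 90(1):91–126
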